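# The Comparison Complexity of Critical Values in Hierarchical Information-Theoretic Tree Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the cost of computing the critical $\beta$ values of Q-tree search, from which Larsson, Maity and Tsiotras obtain the tree phase transitions and solve the dual abstraction problem. We study exact computation from real-valued data by arithmetic operations and comparisons. For every hierarchy with $n$ interior nodes and every strictly positive prior, the optimal worst-case number of comparisons is

$$\sum_t \log_2\Big(1+\frac{k_t}{n_t}\Big)\pm O(n),$$

where $k_t$ is the depth of the interior node $t$ and $n_t$ is the number of interior nodes in its subtree. The lower bound holds for a binary relevant variable and allows randomization. The matching algorithm is deterministic and has optimal running time up to a constant factor. On the complete quadtree the answer is $n\log_2\log_2 n\pm O(n)$, whereas the best earlier bound known to us is $O(n\log n)$. On that tree, any deterministic preprocessing that lets each expansion decision of Q-tree search be made in $n^{1-\varepsilon}$ operations, for fixed $\varepsilon>0$, needs as many comparisons up to $O(n)$. We also determine, up to $O(n)$, the cost of listing the phase transitions in order.

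## 1. Introduction

An agent with limited memory or bandwidth must decide which parts of its environment to represent in detail. Larsson, Maity and Tsiotras [2], [3] pose this decision as an information-bottleneck problem [4] over multi-resolution trees. In the soft-constrained formulation, a parameter $\beta$ sets the value of relevant information against the cost of representation, and Q-tree search returns an optimal tree for that parameter.

The recent work [1] shows how to choose $\beta$ from a hard constraint. It assigns to each node a *critical value*, above which Q-tree search expands the node upon reaching it. Algorithm 1 of [1] computes all critical values from the bottom up, and extracts from them the *tree phase transitions*, at which the optimal tree changes. Algorithm 2 then sorts the transitions and maximizes the dual function. The first algorithm sorts the surviving values at each node. On a complete quadtree with $n$ interior nodes it therefore takes $O(n\log^2 n)$ time, or $O(n\log n)$ if sorting is replaced by merging.

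Thresholds of the same kind occur in scheduling with tree precedences [5], in quantizer pruning [6], and in isotonic regression [7]. The closest work is that of Carlson and Eppstein [8]. In our terminology, they compute one critical value in linear time, and their parametric algorithm finds all of them in $O(n\log n)$ time on any tree. They also show that listing the transitions of a star in order is as hard as sorting. Kolmogorov, Pock and Rolínek [9] compute related thresholds for total variation on trees in $O(n\log n)$ time, and show that computing them explicitly precludes a better bound for piecewise-linear problems on chains.

These lower bounds use instances whose structure is chosen for the proof. In abstraction design, the hierarchy and the prior are given, and only the map varies. The earlier results thus leave undecided how far the method of [1] can be accelerated, even on the complete quadtree.

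We answer this question with three results. First, we construct environments that force a lower bound for every hierarchy and every positive prior. Second, we give an algorithm that meets the bound up to $O(n)$ comparisons. Third, we show that on the complete quadtree the cost cannot be avoided by storing the critical values implicitly, if expansion decisions are to be polynomially faster than recomputation.

Several of our tools are standard. We represent the Q-function by its breakpoints, as in [8], [9]. We merge lists in the manner of a binary counter [10], and we use the hook-length formula for trees [11] and selection in heap-ordered trees [12], [13]. Removing many items at once without sorting them is also the idea behind selectable heaps [14], whose guarantees depend on the heap size and hold up to constant factors. Our algorithm obtains the sharp bound for each hierarchy by merging a list only until its accumulated size exceeds the number of ancestors still to be processed.

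## 2. Preliminaries

Logarithms have base two, and $u^+=\max\{u,0\}$. Constants hidden by $O(\cdot)$ are absolute unless we say otherwise.

A *hierarchy* $\mathcal T_{\mathcal W}$ is a finite rooted tree whose leaves are the cells of the environment and whose interior nodes have at least two children each. Let $t_{\mathsf R}$ be its root, $\mathcal C(t)$ the set of children of $t$, and $V$ the set of interior nodes, with $n=|V|\ge1$. For $t\in V$, let $k_t$ be the number of strict ancestors of $t$. Let $V_t$ consist of $t$ and its descendants in $V$, and put $n_t=|V_t|$. The complete quadtree on a $2^\ell\times2^\ell$ grid has $n=(4^\ell-1)/3$.

The source $X$ is a random cell with prior $p(x)>0$, and $Y$ is the relevant variable. Write $p(t)$ for the probability that $X$ lies below $t$, and $H(Y|t)$ for the entropy of $Y$ given this event. Expanding $t$ increases the $X$- and $Y$-information of an abstraction by

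$$c_t=\Delta I_X(t)=\sum_{s\in\mathcal C(t)}p(s)\log\frac{p(t)}{p(s)}>0,$$

$$g_t=\Delta I_Y(t)=p(t)H(Y|t)-\sum_{s\in\mathcal C(t)}p(s)H(Y|s)\ge0 .$$

For $B\subseteq V$, we write $c(B)$ and $g(B)$ for the sums over $B$.

The Q-function [1], [2] is zero at cells and satisfies

$$Q(t;\beta)=\min\Big\{c_t-\beta g_t+\sum_{s\in\mathcal C(t)}Q(s;\beta),\ 0\Big\},\qquad t\in V.$$

Q-tree search starts at the root and expands each node it reaches for which $Q(t;\beta)<0$. The critical value of $t$ is

$$\beta^Q_{\rm cr}(t)=\sup\{\beta\ge0:Q(t;\beta)=0\}.$$

The tree phase transitions are the values of $\beta$ at which the returned tree changes. Since every $c_t$ is positive, they are exactly the breakpoints of $Q(t_{\mathsf R};\cdot)$. For the problem of retaining at least $D$ units of relevant information, [1] shows that the dual function is $d(\beta)=Q(t_{\mathsf R};\beta)+\beta D$.

## 3. Problem Formulation

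We fix the hierarchy and the prior, and seek $\beta^Q_{\rm cr}(t)$ for every $t\in V$. With these values, Q-tree search can be run from any node and for any $\beta$ using one comparison per visited node.

Our algorithm receives the increments $(c_t,g_t)$ and uses unit-cost real arithmetic $(+,-,\times,/)$ and comparisons. A *comparison* always means a test on input-dependent real numbers. Operations on counters and pointers count toward the running time only.

For lower bounds we allow a more powerful model. Let $Y$ be binary, so that an environment is a vector $\pi=(p(Y=1|x))_x$ in the open cube $\mathcal E=(0,1)^{\text{cells}}$. Let $\mathbb F$ be the field of quotients of real-analytic functions on $\mathcal E$. Two elements of $\mathbb F$ that agree on a set of positive measure are equal, because the zero set of a nonzero analytic function is null [15].

**Definition 3.1.** A *decision algorithm with $K$ tests* is a binary tree of depth at most $K$. Each internal vertex asks an arbitrary measurable yes/no question about $\pi$, and each leaf outputs a tuple of elements of $\mathbb F$. A randomized decision algorithm is a probability distribution over such trees.

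The probabilities $p(y|t)$, their logarithms, and the increments $g_t$ are analytic on $\mathcal E$. Definition 3.1 therefore covers every program that receives these quantities for free, does any finite amount of arithmetic, and makes at most $K$ comparisons. In particular, it covers the algorithms of [1].

Define

$$\Psi=\sum_{t\in V}\log\Big(1+\frac{k_t}{n_t}\Big).\tag{1}$$

**Theorem 3.2.** *Fix any hierarchy and any positive prior. In the arithmetic model above, the optimal worst-case number of comparisons for computing all critical values exactly lies between $\Psi-n$ and $\Psi+O(n)$. Given the increments, the optimal running time is $\Theta(n+\Psi)$.*

*Proof.* Combine Theorems 4.3 and 5.4, and note that writing the output takes $\Omega(n)$ time. ∎

In the complete quadtree, at most $n/4^i$ nodes have depth $\ell-1-i$, and these satisfy $i+1\le n_t\le8^i$. Thus $\ell/n_t\le 1+k_t/n_t\le\ell$, and

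$$\sum_{t\in V}\log n_t\le n\sum_{i\ge0}\frac{3i}{4^i}=\frac{4n}{3},\qquad n\log\ell-\frac{4n}{3}\le\Psi\le n\log\ell.\tag{2}$$

For $\ell\ge2$, Theorem 3.2 consequently gives $n\log\log n\pm O(n)$ comparisons. This includes the uniform prior and binary relevant variable used in the experiments of [1].

## 4. Lower Bounds for Critical $\beta$ Values

In this section, we show that the critical values are given by different formulas on different open sets of environments. An algorithm must make enough tests to tell these formulas apart.

### A. Critical Values as Information Ratios

It is convenient to work with $\alpha=1/\beta$. For $t\in V$, define

$$G_t(\alpha)=g_t-\alpha c_t+\sum_{s\in\mathcal C(t)\cap V}G_s(\alpha)^+.\tag{3}$$

Induction gives $Q(t;\beta)=-\beta\,G_t(1/\beta)^+$ for $\beta>0$. It also gives $G_t(\alpha)=\max_B\{g(B)-\alpha c(B)\}$, where $B$ ranges over the connected subsets of $V_t$ that contain $t$. Hence $G_t$ is strictly decreasing and has Lipschitz constant at most $c(V_t)$. Its unique zero $a_t$ satisfies

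$$a_t=\max_B\frac{g(B)}{c(B)},\qquad \beta^Q_{\rm cr}(t)=\frac1{a_t},$$

with $1/0=\infty$. In particular, $a_t$ depends continuously on the environment.

Let $B_t$ consist of $t$ and those $s\in V_t$ for which every node $u\ne t$ on the path from $t$ to $s$ has $a_u>a_t$. Since $G_u(a_t)>0$ exactly when $a_u>a_t$, unrolling (3) at $\alpha=a_t$ yields

$$a_t=\frac{g(B_t)}{c(B_t)}.\tag{4}$$

### B. Environments with Prescribed Critical Values

The increments $g_t$ all come from one joint distribution, so they cannot be assigned without justification. The next result shows that this places no restriction on the order of the critical values.

**Proposition 4.1.** *Fix a hierarchy and a positive prior.*

*(i) There is $\delta>0$ such that every $g\in[0,\delta]^V$ is the vector of increments of some $\pi\in\mathcal E$.*

*(ii) For every $z\in\mathbb R^V$ there are $\pi\in\mathcal E$ and constants $A$ and $A'>0$ such that $a_t=A+A'z_t>0$ for all $t\in V$.*

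*Proof.* See Appendix A. ∎

### C. Counting the Formulas

Choose a set $U$ of nodes at the top of the hierarchy, and let $a_t$ increase with depth on $U$. A node below $U$ can then be placed in any of the intervals cut out by the values of its ancestors in $U$. If these placements are monotone along each path, all of them can be read off from the formulas (4).

**Lemma 4.2.** *Let $U\subseteq V$ be nonempty and contain all ancestors of its members. For $s\in V\setminus U$, let $m_s$ be the number of ancestors of $s$ in $U$. There are*

$$M\ge\prod_{s\in V\setminus U}\frac{m_s+1}{n_s}$$

*open balls $O_1,\dots,O_M\subseteq\mathcal E$ and pairwise distinct tuples $\Phi_1,\dots,\Phi_M\in\mathbb F^U$ such that, on $O_i$, the critical values of the nodes of $U$ are finite and are given by $\Phi_i$.*

*Proof.* See Appendix B. ∎

Taking for $U$ the nodes whose subtree size exceeds their depth gives the lower half of Theorem 3.2.

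**Theorem 4.3.** *Fix a hierarchy and a positive prior. Suppose a randomized decision algorithm with $K$ tests outputs all critical values with probability at least $\rho>0$ for every $\pi\in\mathcal E$. Then*

$$K\ge\Psi-n-\log(1/\rho).$$

*Proof.* See Appendix C. ∎

### D. Preprocessing for Q-tree Search

An agent could instead store some other summary of the map, and decide whether $Q(t;\beta)<0$ only when asked. With no preprocessing, such a query takes $O(n)$ operations on the complete quadtree.

We model the preprocessing as a deterministic decision algorithm that stores any finite number of elements of $\mathbb F$. The deterministic query procedure may depend on $t$ and on the outcomes of the preprocessing tests. It starts from $\beta$, the stored values and real constants, and performs at most $q$ arithmetic operations and comparisons in total.

**Theorem 4.4.** *Consider the complete quadtree with any positive prior, and let $1\le q\le n$. If such a scheme correctly decides whether $Q(t;\beta)<0$ for all $\pi\in\mathcal E$, $t\in V$ and $\beta>0$, then its preprocessing makes at least*

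$$n\log\log(2n/q)-O(n)$$

*tests in the worst case.*

*Proof.* See Appendix D. ∎

For $q\le n^{1-\varepsilon}$, the bound is at least $n\log\log n-n\log(1/\varepsilon)-O(n)$. To leading order, reducing the cost of a query to $n^{0.99}$ operations is therefore as expensive as reducing it to a single comparison.

## 5. An Optimal Algorithm, Phase Transitions, and the Dual Problem

We now turn to the upper bound. The algorithm accepts arbitrary increments $c_t>0$ and $g_t\ge0$, so $Y$ need not be binary.

### A. Representing the Q-function

Each node $s$ creates one *item*, with key $a_s$ and weight $w_s>0$. When $t$ is processed, let $J_t$ be the set of items passed up by its interior children, and put

$$E_t=\{s\in J_t:a_s>a_t\},\qquad w_t=c_t+\sum_{s\in E_t}w_s.$$

The items of $E_t$ are deleted, and $t$ passes up $L_t=(J_t\setminus E_t)\cup\{t\}$. The following is the usual breakpoint representation.

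**Lemma 5.1.** *For every $t\in V$,*

$$G_t(\alpha)=g_t-\alpha c_t+\sum_{s\in J_t}w_s(a_s-\alpha)^+,\qquad G_t(\alpha)^+=\sum_{s\in L_t}w_s(a_s-\alpha)^+.$$

*Proof.* See Appendix E. ∎

Finding $a_t$ does not require $J_t$ to be sorted. Call a binary tree *heap-ordered* if no key exceeds the key of its parent. We use the following result of Frederickson; see also [13].

**Theorem 5.2 ([12]).** *Given the root of a heap-ordered binary tree, $j$ vertices with the largest keys can be found deterministically in $O(j)$ time, using only comparisons on the keys.*

**Lemma 5.3.** *Let the vertices $v$ of a heap-ordered binary tree have keys $\kappa_v$ and weights $w_v\ge0$. Let $c>0$, and let $a$ be the zero of $g-\alpha c+\sum_vw_v(\kappa_v-\alpha)^+$. Then $a$ can be found in $O(N+1)$ time, where $N$ is the number of vertices with $\kappa_v>a$.*

*Proof.* See Appendix F. ∎

### B. Merging up to the Depth

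Items are kept in *runs*, which are linked lists sorted by non-increasing key. The *load* of a run is the number of items ever placed in it, including deleted ones. Loads add when runs are merged, and empty runs are retained. The *rank* of a run is $\lfloor\log(\text{load})\rfloor$. Put

$$R_t=\lceil\log(k_t+1)\rceil.$$

A run is *open* at $t$ if its rank is less than $R_t$, and *closed* otherwise. A closed run has enough load to pay for one visit by each remaining ancestor, so it is never merged again.

**Algorithm 1** (all critical values). For each $t\in V$, children before parents:

1. Collect the runs of the interior children of $t$. While two runs that are open at $t$ have equal rank, merge them.
2. Find $a_t$ by Lemmas 5.1 and 5.3. Delete the items of $E_t$, compute $w_t$, and output $\beta^Q_{\rm cr}(t)=1/a_t$.
3. Place the new item at the front of a run of highest rank. If there is no run, create one.

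Step 3 preserves sortedness because every surviving key is at most $a_t$. For Step 2, the open runs are held in a tournament that keeps both the lowest ranks and the ranks near $R_t$ close to its root. Low ranks must be cheap to reach because they change often. High ranks must be cheap because their items have little of their comparison budget left.

**Theorem 5.4.** *On every hierarchy, given increments $c_t>0$ and $g_t\ge0$, Algorithm 1 can be implemented to compute all critical values with at most $\Psi+O(n)$ comparisons and in $O(n+\Psi)$ time.*

*Proof.* See Appendix G. ∎

### C. Recovering the Phase Transitions and the Dual Solution

Applying Lemma 5.1 at the root gives

$$d(\beta)=\beta D-\sum_{s\in L_{t_{\mathsf R}}}w_s(\beta a_s-1)^+.\tag{5}$$

The phase transitions are thus the reciprocals of the positive surviving keys. For $0<D\le I(X;Y)$, let $a$ be the largest surviving key for which

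$$\sum_{s\in L_{t_{\mathsf R}}:\,a_s\ge a}w_sa_s\ge D.$$

Such a key exists and is positive, since the sum over all surviving items is $G_{t_{\mathsf R}}(0)=g(V)=I(X;Y)$. The slope of (5) is positive to the left of $1/a$ and non-positive to its right. Hence $\beta^*=1/a$ solves the dual problem, and weighted selection by repeated medians [16] finds it in $O(n)$ further time.

Algorithm 2 of [1] instead sorts the transitions. The cost of producing that sorted list can also be determined for every hierarchy. Let

$$\Lambda=\sum_{t\in V}\log\frac{n}{n_t}.$$

**Theorem 5.5.** *Fix any hierarchy and any positive prior. In the arithmetic model of Section 3, the optimal worst-case number of comparisons for listing the phase transitions exactly and in increasing order lies between $\Lambda-n\log e$ and $\Lambda+O(n)$.*

*Proof.* See Appendix H. ∎

## 6. Examples & Discussion

Consider first a $4\times4$ grid with the uniform prior. The root has $c_{t_{\mathsf R}}=2$ and each of its four children has $c_s=1/2$. By (4),

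$$\beta^Q_{\rm cr}(t_{\mathsf R})=\frac{2+|S|/2}{g_{t_{\mathsf R}}+g(S)},$$

where $S$ is the set of children whose critical value is below that of the root. Lemma 4.2 with $U=\{t_{\mathsf R}\}$ shows that all sixteen formulas occur on open sets, so four tests are necessary. On a large grid, a typical node must be located among a number of ancestral thresholds proportional to $\ell$. This accounts for the $\log\ell$ comparisons per node.

The table evaluates both bounds for three shapes of the tree of interior nodes. Each entry is accurate to within $O(n)$.

| Interior nodes | All critical values | Ordered transitions |
|---|---|---|
| A single chain | $O(n)$ | $O(n)$ |
| Complete quadtree | $n\log\log n$ | $n\log n$ |
| A chain of $m$ nodes, with $b$ chains of $L$ nodes attached to its end | $bL\log(1+m/L)$ | $bL\log(n/L)$ |

For the last row, note that $k_t+n_t$ equals $n$ on the upper chain and $m+L$ on the lower chains, and apply Stirling's formula. This row shows that depth alone does not determine the cost. With $m=L=b$, the depth is of order $\sqrt n$ and the critical values take linear time. With $L=1$ and $b=m^2$, the depth is of the same order and they take $\frac12n\log n\pm O(n)$ comparisons.

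The lower bounds concern exact computation on real-valued maps. They do not cover quantized maps, approximate answers, or machines with a rounding instruction. They also do not apply to a method that seeks only one dual solution, or only the unordered set of transitions, without the other critical values. Finally, we have not optimized the constant in the $O(n)$ term, and we claim no practical speedup at the grid sizes used in [1].

## 7. Conclusions

We have determined, up to a linear term, how many comparisons are needed to compute the critical values of Q-tree search exactly from real-valued data, for every hierarchy and positive prior. The answer depends on the hierarchy only through the ratios of depth to subtree size. On the complete quadtree, the critical values sought in [1] can be computed with $n\log\log n+O(n)$ comparisons, and the leading term is optimal even for randomized algorithms. Deterministic preprocessing that speeds up the expansion decisions by a polynomial factor must pay the same leading term.

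## Appendix A. Proof of Proposition 4.1

**(i)** Put $\delta=(\min_xp(x))^3/(16n^2)$. We assign values $\pi_t$ from the top down, starting with $\pi_{t_{\mathsf R}}=1/2$. At $t\in V$, choose two children $s,s'$. For a parameter $0\le\eta\le1/(4n)$, set

$$\pi_s=\pi_t+\eta\,p(s'),\qquad\pi_{s'}=\pi_t-\eta\,p(s),$$

and give all other children the value $\pi_t$.

The $p$-weighted mean of the children's values is $\pi_t$. Thus the values at the cells define an environment with $p(Y=1|t)=\pi_t$ at every node. A path from the root has at most $n$ edges, so all values lie in $[1/4,3/4]$.

The increment at $t$ is continuous in $\eta$ and vanishes at $\eta=0$. Binary entropy has second derivative less than $-2$, so the increment is at least $p(s)(\pi_s-\pi_t)^2$. At $\eta=1/(4n)$ this is at least $\delta$. By the intermediate value theorem, some $\eta$ gives the prescribed $g_t$. Choices made below $t$ do not alter it.

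**(ii)** Put $\zeta=\min_tc_t/c(V)$, and choose $a>0$ with $(1+\zeta)a\max_tc_t\le\delta$. Choose $A$ and $A'>0$ so that all targets $\hat a_t=A+A'z_t$ lie in $[a,(1+\zeta)a]$. Define, from the bottom up,

$$g_t=\hat a_tc_t-\sum_{s\in\mathcal C(t)\cap V}G_s(\hat a_t)^+.$$

Then $G_t(\hat a_t)=0$ for every $t$. By the Lipschitz bound, the subtracted sum is at most

$$\sum_{s\in\mathcal C(t)\cap V}c(V_s)\,|\hat a_t-\hat a_s|\le c(V)\zeta a\le\hat a_tc_t.$$

Hence $0\le g_t\le\delta$, and part (i) supplies the environment. ∎

## Appendix B. Proof of Lemma 4.2

A *labeling* assigns to each $s\in V\setminus U$ an integer $\lambda(s)\in\{0,\dots,m_s\}$, in such a way that labels do not increase from parent to child.

We first count labelings. Each component of $V\setminus U$ is a full subtree $V_r$, on which $m_s$ has a constant value $m$. Give its nodes independent uniform values in $[0,m+1)$. The probability that every node has the largest value in its own subtree is $\prod_{s\in V_r}1/n_s$. Indeed, $r$ has the largest value with probability $1/n_r$. Conditional on this, the relative order of the other values is still uniform, so induction applies.

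On this event, rounding down gives a valid labeling of $V_r$. Each integer vector arises with probability $(m+1)^{-n_r}$, so there are at least $\prod_{s\in V_r}(m+1)/n_s$ labelings of $V_r$. Multiplying over the components gives the stated bound on $M$.

Given a labeling, put

$$z_t=2k_t+1\quad(t\in U),\qquad z_s=2\lambda(s)\quad(s\notin U),$$

and take the environment from Proposition 4.1(ii). If $t\in U$ and $u\in V_t\setminus\{t\}$, then $z_u\ne z_t$. By continuity, there is an open ball around this environment on which the sets $B_t$, $t\in U$, are constant and all $a_t$ are positive. By (4), the critical values on this ball are given by

$$\Phi=\big(c(B_t)/g(B_t)\big)_{t\in U}\in\mathbb F^U.$$

It remains to show that $\Phi$ determines the labeling. If $c(B)/g(B)=c(B')/g(B')$ in $\mathbb F$, then the linear forms $g(B)/c(B)$ and $g(B')/c(B')$ agree on $[0,\delta]^V$, by Proposition 4.1(i). Their supports coincide, so $B=B'$. Thus $\Phi$ determines every $B_t$ with $t\in U$.

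Now let $t\in U$ be an ancestor of $s\notin U$. On the path from $t$ to $s$, the other nodes of $U$ have $z$-value greater than $z_t$, and the nodes outside $U$ have $z$-value at least $z_s$. Therefore $s\in B_t$ if and only if $z_s>z_t$, that is, $\lambda(s)>k_t$. The ancestors of $s$ in $U$ have depths $0,\dots,m_s-1$, so

$$\lambda(s)=|\{t\in U:s\in B_t\}|.$$

Distinct labelings therefore give distinct tuples. ∎

## Appendix C. Proof of Theorem 4.3

Suppose that the correct output, or a fixed part of it, is given on $M$ open balls $O_i$ by $M$ distinct tuples $\Phi_i$ over $\mathbb F$. Draw $i$ uniformly, and then draw $\pi$ uniformly from $O_i$.

If a leaf of a deterministic decision algorithm is correct on a subset of $O_i$ of positive measure, then the corresponding part of its output equals $\Phi_i$ over $\mathbb F$. Each leaf does this for at most one $i$. The success probability is thus at most $2^K/M$. Averaging over the random choices of a randomized algorithm gives

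$$K\ge\log M-\log(1/\rho).\tag{6}$$

Take $U=\{t\in V:n_t>k_t\}$. It contains the root and all ancestors of its members. For $t\in U$ we have $\log(1+k_t/n_t)\le1$.

For $s\notin U$, let $r$ be the top node of its component in $V\setminus U$. Then $m_s=k_r\ge n_r$. The path from $r$ to $s$ has $k_s-k_r$ nodes outside $V_s$, so $k_s+n_s\le k_r+n_r\le2m_s$. It follows that

$$\frac{m_s+1}{n_s}\ge\frac12\Big(1+\frac{k_s}{n_s}\Big).$$

Lemma 4.2 now gives $\log M\ge\Psi-n$, and (6) completes the proof. ∎

## Appendix D. Proof of Theorem 4.4

Put $m=\lceil\frac14\log(2n/q)\rceil$, so that $1\le m\le\ell$. Let $U$ be the set of nodes of depth less than $m$. Then $|U|\le4^m/3\le2\sqrt{n/q}$. Lemma 4.2 and (2) give balls $O_i$ and tuples $\Phi_i$ with

$$\log M\ge(n-|U|)\log(m+1)-\frac{4n}3\ge n\log\log(2n/q)-O(n).\tag{7}$$

Fix a preprocessing leaf and a node $t\in U$. Unroll the query procedure, treating $\beta$ as an indeterminate and discarding branches that divide by an identically zero expression. After $j$ arithmetic operations, each value is a quotient of polynomials in $\mathbb F[\beta]$ of degree at most $2^j$. There are fewer than $2^q$ comparison vertices, and each tests the sign of a quotient of polynomials of degree at most $2^q$.

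Let $P_t\in\mathbb F[\beta]$ be the product of all nonzero numerators and denominators in these tests. It is nonzero and has degree at most $2^{2q+1}\le8^q$.

For almost every environment, all coefficients involved are defined and the nonzero polynomials remain nonzero. Consider such an environment that reaches the fixed leaf and has $\beta^Q_{\rm cr}(t)<\infty$. We claim that $P_t$ vanishes at $\beta^Q_{\rm cr}(t)$. Otherwise every test would have a constant outcome on a punctured neighborhood of that value. The procedure would then give the same answer on both sides of it, which is incorrect.

Suppose now that the leaf is reached on a subset of $O_i$ of positive measure. Then $P_t((\Phi_i)_t)$ vanishes on a set of positive measure, and so is zero in $\mathbb F$. Since $\mathbb F$ is a field, $P_t$ has at most $8^q$ roots in it. One leaf can therefore be reached in this way for at most $8^{q|U|}$ indices $i$.

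Every index has at least one such leaf. If the preprocessing makes at most $K$ tests, then $M\le2^K8^{q|U|}$. Since $q|U|\le2\sqrt{nq}\le2n$, the theorem follows from (7). ∎

## Appendix E. Proof of Lemma 5.1

We use induction from the bottom up. The first identity at $t$ follows from (3) and the second identity at the children of $t$.

For the second identity, both sides vanish when $\alpha\ge a_t$, since all keys in $L_t$ are at most $a_t$. When $\alpha<a_t$, subtracting $G_t(a_t)=0$ from the first identity gives

$$G_t(\alpha)=\Big(c_t+\sum_{s\in E_t}w_s\Big)(a_t-\alpha)+\sum_{s\in J_t\setminus E_t}w_s(a_s-\alpha)^+,$$

which is the required expression. ∎

## Appendix F. Proof of Lemma 5.3

Call the function $G$. Treat missing children as vertices of key $-\infty$, and break ties in favor of smaller depth and then in any consistent way.

For $j=1,2,4,\dots$, select $j$ vertices with the largest keys by Theorem 5.2, and let $\theta$ be the smallest selected key. Stop if $\theta=-\infty$. Otherwise evaluate $G(\theta)$, to which unselected vertices contribute nothing, and stop if $G(\theta)\ge0$.

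The process stops exactly when $\theta\le a$, which holds once $j>N$. It therefore takes $O(N+1)$ time. At that point all unselected keys are at most $a$, and may be discarded without changing the zero.

Now take the median $\mu$ of the remaining finite keys, in linear time [16]. If the current function is non-negative at $\mu$, discard the keys that are at most $\mu$. Otherwise, for each key at least $\mu$, replace $(\kappa_v-\alpha)^+$ by $\kappa_v-\alpha$ and absorb the term into the linear part. In both cases the function stays strictly decreasing, its zero is unchanged, and at least half of the keys disappear. After $O(N+1)$ total time, only a linear equation remains. ∎

## Appendix G. Proof of Theorem 5.4

Correctness follows from Lemma 5.1. We record three counting facts, describe the tournament, and then bound the cost of each step.

**Counting facts.** Ranks never decrease, and $R_t$ never increases toward the root. A closed run therefore stays closed.

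*(F1) For each $r$, a run attains rank $r$ at most $n/2^r$ times in total.* Creation gives rank zero. A merge raises the rank by exactly one, and an insertion by at most one. When a run attains rank $r$, its load counts at least $2^r$ items. No item is counted in two such events for the same $r$.

*(F2) If $b_t$ is the number of closed runs at $t$, then $\sum_tb_t\le n$.* A run that first closes at $u$ has load at least $2^{R_u}\ge k_u+1$. It is counted at $u$ and at the $k_u$ ancestors of $u$. The loads of distinct closed runs count disjoint sets of items.

*(F3) If Step 3 leaves item $t$ in an open run, of rank $r_t$, then*

$$R_t-r_t\le\log(1+k_t/n_t)+3.\tag{8}$$

Indeed, that run has the highest rank, so all runs at $t$ are open and have distinct ranks. Their loads sum to $n_t$, which gives $n_t<2^{r_t+2}$. Also $R_t\le\log(k_t+1)+1$ and $(k_t+1)/n_t\le1+k_t/n_t$.

**The tournament.** For $R=R_t$, encode each rank $r\in\{0,\dots,R-1\}$ as follows. One bit records whether $r<R/2$. It is followed by the Elias gamma code [17] of $r+1$ if so, and of $R-r$ otherwise. This code is prefix-free, and the word for $r$ has length at most

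$$2+2\log\min\{r+1,\ R-r\}.\tag{9}$$

Store the open runs at the leaves of the binary trie of their codewords. Each trie vertex holds the largest key below it, or $-\infty$ if there is none. Looking up, inserting or removing a run of rank $r$ then costs $O(r+1)$ time and comparisons.

Closed runs are kept in a linked collection. We also keep a pointer to a run of highest rank, at constant cost per child and per rank increase.

**Step 1.** Concatenate the children's collections of closed runs. Choose an interior child $s$ with the largest $n_s$, and reuse its trie if $R_s=R_t$. Otherwise, or if there is no such child, start with an empty trie.

Transfer the runs of the remaining tries one at a time. A run that is closed at $t$ joins the closed collection. An open run is inserted if its rank is unoccupied. If the rank is occupied, remove the occupant, merge the two runs, and repeat with the result.

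By (F1), the trie operations associated with merges cost $\sum_r(n/2^r)\,O(r+1)=O(n)$ in total. A child $s$ whose trie is not reused has at most $\mu_s=\min\{R_s,1+\log n_s\}$ open runs, each of rank less than $\mu_s$. Its remaining transfer cost is thus $O(\mu_s^2)$. There are two cases.

- *The child $s$ is not the chosen one.* Its parent's subtree is then more than twice as large as its own. Such children with $2^j\le n_s<2^{j+1}$ have disjoint subtrees, so there are at most $n/2^j$ of them. Their total cost is $\sum_j(n/2^j)\,O((j+2)^2)=O(n)$.
- *The child $s$ has $R_s>R_t$.* Then $k_s=2^j$ and $R_s=j+1$ for some $j\ge0$, so $\mu_s^2=O(\min\{2^j,n_s\})$. The set $V_s$ has at least $\min\{2^j,n_s\}$ nodes at depths in $[2^j,2^{j+1})$. Charge the cost to those nodes. Each node is charged by at most one such $s$, so the total is $O(n)$.

The merging of the lists themselves is accounted for below.

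**Step 2.** Build a binary tournament over the closed runs in $O(b_t+1)$ time. Join it and the trie under a common root, and regard each run as a path below its leaf. Give the auxiliary vertices weight zero. The result is a heap-ordered binary tree, to which Lemma 5.3 applies.

An auxiliary vertex has key greater than $a_t$ only if an item of $E_t$ lies below it. Only these auxiliary vertices need new keys after the deletion, and a traversal from the root finds and repairs them. The deleted items form prefixes of their runs. By (9), the whole step therefore costs

- $O(b_t+1)$, which sums to $O(n)$ by (F2);
- $O(1)$ for each deleted item, which also sums to $O(n)$;
- at most $C\log(R_t-r)$ for each item deleted from an open run of rank $r$, where $C$ is an absolute constant.

**Step 3.** Insertion into a closed run takes constant time. If a run is created or its rank increases, the necessary trie operations cost $O(n)$ in total by (F1). No collision of open ranks can occur, because the run had the highest rank.

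In the remaining case, the new key is at least every other key, so it is written along the trie path without comparisons. This takes $O(1+R_t-r_t)$ time, which sums to $O(n+\Psi)$ by (8).

**Charging the items.** It remains to pay for the list merges and for the last type of cost in Step 2. A merge uses at most one comparison per item currently in its two runs, and we charge one to each. An item whose run is closed after its insertion is never charged.

Consider an item $s$ that starts in an open run of rank $r_s$. Each merge involving it raises the rank of its run, and takes place at a rank less than $R_s$. If it is never deleted from an open run, it pays at most $R_s-r_s$.

Suppose instead that it is deleted at $t$ from an open run of rank $r$. Then $1\le R_t-r\le R_s-r$. Since $C\log y\le y+O(1)$ for $y\ge1$, it pays at most

$$(r-r_s)+C\log(R_s-r)\le R_s-r_s+O(1).$$

Summing over the items and using (8) gives $\Psi+O(n)$ comparisons. Each charge also covers the associated time up to a constant factor, so the running time is $O(n+\Psi)$. ∎

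## Appendix H. Proof of Theorem 5.5

For the lower bound, consider the bijections $z:V\to\{1,\dots,n\}$ that decrease from parent to child. By the probability computed in Appendix B, there are $n!/\prod_tn_t$ of them.

For each one, Proposition 4.1(ii) and continuity give an open ball on which the values $a_t$ are positive and ordered as $z$. On that ball no item is deleted, and $B_t=\{t\}$ for every $t$. The required output is the list of the functions $c_t/g_t$ in decreasing order of $z_t$. These lists are distinct over $\mathbb F$, by Proposition 4.1(i). Hence (6) gives

$$K\ge\log\frac{n!}{\prod_tn_t}\ge\Lambda-n\log e.$$

For the upper bound, run Algorithm 1 with $R_t=\lceil\log(n+1)\rceil$ at every node. No run closes, and $R_t$ is constant. The proof in Appendix G applies with (8) replaced by $R_t-r_t\le\log(n/n_t)+O(1)$, and gives $\Lambda+O(n)$ comparisons.

The runs at the root have distinct ranks, so merging them in increasing order of rank takes $O(n)$ further comparisons. By (5), removing repeated and zero keys and taking reciprocals gives the ordered list of transitions. ∎
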